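# A Short Proof of the Open-Loop and Closed-Loop Describing Function Formulas for Reset Control with One Reset State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-Order Sinusoidal Input Describing Functions (HOSIDFs) express the harmonics of a reset control loop through the frequency responses of its blocks. Zhang and HosseinNia derived them for a controller with one reset state, a shaping filter, and series and parallel compensators. Their closed-loop theorem concerns a loop with a unique periodic steady state that resets at the zeros of the first harmonic of the trigger signal. Its proof follows every harmonic through the reset controller separately. This paper gives a short, self-contained proof of that theorem, with one misprint corrected. The proof has two parts: (1) the resets add a fixed waveform to the base-linear output, scaled by one real number; and (2) in closed loop this number satisfies one linear equation. The open-loop theorem is a special case of the first part. The second part also shows that the closed-loop correction factor does not depend on the shaping filter.

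## 1. Introduction

Reset controllers are used in precision motion systems because they can provide less phase lag than linear controllers of similar gain. The first example was Clegg's integrator, whose state returns to zero whenever its input changes sign [1]. Motion controllers are usually designed in the frequency domain, so a designer needs to know which harmonics the resets create and how they travel around the loop.

For open-loop reset controllers, Guo, Wang and Xie computed the first harmonic of the response to a sinusoid [2]. Saikumar, Heinen and HosseinNia [3] treated the higher harmonics in the HOSIDF framework of Nuij, Bosgra and Steinbuch [4]. Kaczmarek, Zhang and HosseinNia wrote the response as a base-linear part plus a filtered square wave [5].

For closed-loop systems, the harmonics return to the controller and change the size of the resets. The formulas of [3] leave this effect out. Dastjerdi et al. include it, but have to solve for the reset instants numerically [6]. Buitenhuis, Saikumar and HosseinNia model the resets as impulses and reach an analytical solution under simplifying assumptions [7]. Zhang, Kaczmarek and HosseinNia account for the effect by a real factor $\Gamma(\omega)$, when one state is reset and the first harmonic triggers the resets [8].

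Zhang and HosseinNia extended that result to a general loop structure [9, Theorem 2], and this is the theorem proved here. Their proof imports from [8] the square-wave description of the response to a single harmonic. It applies that description to each harmonic in turn, compares the resulting series, and solves for magnitudes and phases separately. This takes more than forty displayed equations.

The present paper treats the whole input at once. Its contributions are as follows.

- First, for one reset state and one reset per half period, Lemma 1 gives the response to any input that changes sign over half a period. The effect of the resets depends on the input only through one real number $\sigma$. The proof solves the state equation on one half period. A sinusoidal input gives the open-loop theorem [9, Theorem 1].
- Then, for a unique periodic steady state with resets triggered by the first harmonic, closing the loop gives $\sigma=\sigma_1+\kappa\sigma$. Here $\sigma_1$ is the contribution of the first harmonic and $\kappa$ is an explicit real constant. Hence $\Gamma=1/(1-\kappa)$, and all the closed-loop formulas of [9] follow. No lemma of [5], [8] or [9] is used.
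- Finally, the same equation covers a steady state with two resets per period at the zeros of the actual trigger. If the path from the controller output to the trigger is strictly proper and three explicit quantities are nonzero, only one phase in the formulas changes (Corollary 2).

Several ingredients are borrowed. The splitting of the state into a base-linear part and a free motion appears for sinusoidal inputs in [5] and [7, proof of Theorem 6]. The Fourier integral of a free motion is used in [6]. The proportionality of the nonlinear responses to different harmonics, and the resulting equation for $\Gamma$, come from [8, 9]. Fixing the switching instants and then summing a Fourier series is Tsypkin's method for relay systems [10]. What is new is the direct derivation, which needs neither the square-wave model nor a separate analysis of each harmonic.

Section 2 fixes the setting. Sections 3 and 4 state the open-loop and closed-loop results and check each on an example. Section 5 concludes, and the appendices contain the proofs.

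## 2. Preliminaries

### 2.1. The Reset Feedback Control System

The loop of [9] has reference $r$, disturbance $d$, error $e$, control input $u$ and output $y$, related by

$$
e=r-\mathcal C_4y,\quad z=\mathcal C_1e,\quad z_s=\mathcal C_sz,\quad v=m+\mathcal C_2z,\quad u=\mathcal C_3v,\quad y=\mathcal P(u+d).\tag{1}
$$

The compensators $\mathcal C_1,\dots,\mathcal C_4$, the shaping filter $\mathcal C_s$ and the plant $\mathcal P$ are linear, with real, proper, rational transfer functions. The value of such a function at $s=j\omega$ is written with argument $\omega$.

The reset controller $\mathcal C_r$ maps $z$ to $m$ by

$$
\dot x_r=A_Rx_r+B_Rz\quad(t\notin J),\qquad x_r(t^+)=A_\rho x_r(t^-)\quad(t\in J),\qquad m=C_Rx_r+D_Rz.\tag{2}
$$

The reset instants $J$ are the zeros of the trigger $z_s$. The state has any finite dimension, but only its first entry is reset:

$$
A_\rho=I+(\gamma-1)\mathbf e_1\mathbf e_1^\top,\qquad \gamma\in(-1,1],
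$$

where $\mathbf e_1$ is the first unit vector. The base-linear controller is $\mathcal C_l(\omega)=C_R(j\omega I-A_R)^{-1}B_R+D_R$.

Fix $\omega>0$, and put $h=\pi/\omega$ and $\Phi=e^{A_Rh}$. For odd $n\ge1$ define

$$
\begin{gathered}
\Delta_l(n\omega)=(jn\omega I-A_R)^{-1}B_R,\qquad \Delta_x(n\omega)=jn\omega\,C_R(jn\omega I-A_R)^{-1},\\
K=(I+\Phi)(I+A_\rho\Phi)^{-1}(A_\rho-I),\qquad
\delta_n=\mathbf e_1^\top\Delta_l(n\omega),\qquad b_n=\frac{2}{n\pi}\Delta_x(n\omega)K\mathbf e_1 .
\end{gathered}\tag{3}
$$

Both $\delta_n$ and $b_n$ are scalars of size $O(1/n)$. As the formulas of [9] presuppose, the inverses in (3) are taken to exist and the linear blocks to be finite at the odd multiples of $\omega$.

### 2.2. Stability and Convergence Conditions

The open-loop assumption is that of [9].

**Assumption 1.** The matrix $A_\rho e^{A_R\tau}$ has spectral radius below one for every $\tau>0$, and $\mathcal C_1,\dots,\mathcal C_4,\mathcal C_s$ are Hurwitz.

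For the closed loop, [9] assumes a zero initial controller state, reset instants tending to infinity, Bohl inputs and the $H_\beta$ condition [11]. Citing [6], it takes these conditions to make the loop uniformly exponentially convergent to a periodic steady state. Only the following consequence of that property is needed here.

**Assumption 2.** For the given sinusoidal input, the closed loop has exactly one $2\pi/\omega$-periodic solution, called its steady state.

The convergence result of [6] is stated for $\mathcal C_s=1$; see [12, Remark 2]. Section 4.3 therefore also shows how $H_\beta$ can replace uniqueness. The existence of a periodic steady state, without which HOSIDFs are undefined, remains a hypothesis.

### 2.3. Harmonics of Antiperiodic Signals

Call a piecewise continuous real signal $f$ *antiperiodic* if $f(t+h)=-f(t)$. Its even harmonics vanish, and in $L^2$ over a period

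$$
f(t)=\sum_{n\text{ odd}}\operatorname{Im}\big(F_ne^{jn\omega t}\big),\qquad 
F_n=\frac{2j\omega}{\pi}\int_{t_0}^{t_0+h}f(t)e^{-jn\omega t}\,dt,\tag{4}
$$

for any $t_0$. All sums run over positive indices, and capital letters denote these phasors. In steady state, a linear block multiplies $F_n$ by its value at $n\omega$.

For a complex number $F$, write $F^{[n]}=|F|e^{jn\angle F}$. Then $(FG)^{[n]}=F^{[n]}G^{[n]}$. The $n$th HOSIDF of a system driven by a sinusoid with phasor $F\ne0$ is the $n$th output phasor divided by $F^{[n]}$ [4].

## 3. Main Result 1: Open-Loop Reset Control Systems

### 3.1. The Open-Loop HOSIDFs

The following lemma is the only place where the reset controller is solved.

**Lemma 1.** Let $z$ be antiperiodic and let $J=t_0+h\mathbb Z$. Then (2) has exactly one antiperiodic solution. For odd $n$, its output has phasors

$$
M_n=\mathcal C_l(n\omega)Z_n+\sigma\,b_ne^{-jn\omega t_0},\qquad\text{where}\quad
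\sigma=\sum_{k\text{ odd}}\operatorname{Im}\big(\delta_kZ_ke^{jk\omega t_0}\big).\tag{5}
$$

*Proof.* See Appendix A.

The number $\sigma$ is the first state of the base-linear controller, driven by $z$, at the reset instant $t_0$.

To open the loop, discard the first equation of (1), set $d=0$, and regard $e$ as the input.

**Theorem 1** ([9, Theorem 1]). Let Assumption 1 hold, let $e$ be a nonzero sinusoid of frequency $\omega$, and let $\mathcal C_1(\omega)\mathcal C_s(\omega)\ne0$, so that the trigger is not identically zero. Put $\theta=\angle\mathcal C_s(\omega)$ and, for odd $n$,

$$
\mathcal C_\rho^n(\omega)=\frac{2}{n\pi}\Delta_x(n\omega)K\Delta_c(\omega)e^{jn\theta},\qquad 
\Delta_c(\omega)=|\Delta_l(\omega)|\sin\big(\angle\Delta_l(\omega)-\theta\big),\tag{6}
$$

with $\Delta_c$ taken entrywise. The HOSIDFs $\mathcal C_r^n$ from $z$ to $m$ and $\mathcal L_n$ from $e$ to $y$ vanish for even $n$. For odd $n$ they are

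$$
\begin{aligned}
\mathcal C_r^1&=\mathcal C_l(\omega)+\mathcal C_\rho^1(\omega),&
\mathcal L_1&=\mathcal C_1(\omega)\big[\mathcal C_l(\omega)+\mathcal C_\rho^1(\omega)+\mathcal C_2(\omega)\big]\mathcal C_3(\omega)\mathcal P(\omega),\\
\mathcal C_r^n&=\mathcal C_\rho^n(\omega),&
\mathcal L_n&=\mathcal C_1(\omega)^{[n]}\,\mathcal C_\rho^n(\omega)\,\mathcal C_3(n\omega)\mathcal P(n\omega)\qquad(n\ge3).
\end{aligned}\tag{7}
$$

*Proof.* See Appendix A.

### 3.2. Validation on the Clegg Integrator

Take $A_R=D_R=\gamma=0$ and $B_R=C_R=1$. Then $K=-2$, $b_n=-4/(n\pi)$ and $\Delta_c=-\cos\theta/\omega$, so

$$
\mathcal C_\rho^n(\omega)=\frac{4\cos\theta}{n\pi\omega}e^{jn\theta}.
$$

For a direct check, let $z=\sin\omega t$. Integration from the reset instant $t_0=-\theta/\omega$ gives $m(t)=(\cos\theta-\cos\omega t)/\omega$ on $(t_0,t_0+h)$. This is the base-linear output plus a square wave of height $\cos\theta/\omega$, whose phasors are the numbers above.

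## 4. Main Result 2: Closed-Loop Reset Control Systems

### 4.1. The Closed-Loop HOSIDFs

Let $\mathcal G=\mathcal C_1\mathcal C_3\mathcal P\mathcal C_4$, and define

$$
\mathcal L_l=(\mathcal C_l+\mathcal C_2)\mathcal G,\qquad \mathcal S_l=\frac1{1+\mathcal L_l},\qquad 
\mathcal L_\rho(n\omega)=\mathcal C_\rho^n(\omega)\mathcal G(n\omega).\tag{8}
$$

Throughout this section, $1+\mathcal L_l$ is nonzero at the odd multiples of $\omega$ and at infinity. This holds whenever the base-linear loop is well posed and stable, as $H_\beta$ requires.

The remaining assumption of [9] locates the resets.

**Assumption 3.** In steady state, the first harmonic $z_s^1$ of the trigger is nonzero, and the reset instants are its zeros.

This wording covers the literal condition $z_s=z_s^1$ of [9]. It also covers the model intended there, in which $z_s^1$ replaces $z_s$ as the trigger.

**Theorem 2** ([9, Theorem 2]). Let $r=|R|\sin\omega t$ with $R\neq0$, let $d=0$, and let Assumptions 2 and 3 hold. With $\theta=\angle\mathcal C_s(\omega)$, put

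$$
\begin{aligned}
\Delta_c^1&=|\delta_1|\sin(\angle\delta_1-\theta),\qquad \Psi_n=\frac{|\mathcal L_\rho(n\omega)|}{|1+\mathcal L_l(n\omega)|},\\
\Delta_c^n&=-|\delta_n|\sin\big(\angle\delta_n+\angle\mathcal L_\rho(n\omega)-\angle(1+\mathcal L_l(n\omega))-n\theta\big)\qquad(n\ge3),\\
\Gamma&=\Big(1-\sum_{n\ge3\text{ odd}}\Psi_n\Delta_c^n/\Delta_c^1\Big)^{-1},\qquad 
\mathcal L_o=\mathcal L_l(\omega)+\Gamma\mathcal L_\rho(\omega).
\end{aligned}\tag{9}
$$

Suppose $\Delta_c^1\ne0$, so that the quotient in (9) is defined. Then the series converges absolutely, $\Gamma$ is finite, and $1+\mathcal L_o\ne0$. The HOSIDFs $\mathcal S_n$, $\mathcal T_n$ and $\mathcal{CS}_n$ from $r$ to $e$, $y$ and $u$ vanish for even $n$. For $n=1$,

$$
\mathcal S_1=\frac1{1+\mathcal L_o},\qquad 
\mathcal T_1=\frac{\mathcal L_o}{\mathcal C_4(\omega)(1+\mathcal L_o)},\qquad 
\mathcal{CS}_1=\frac{\mathcal T_1}{\mathcal P(\omega)},\tag{10}
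$$

and for odd $n\ge3$, with $\mathcal L_n$ given by (7),

$$
\mathcal T_n=\mathcal S_l(n\omega)\,\mathcal S_1^{[n]}\,\Gamma\,\mathcal L_n,\qquad 
\mathcal S_n=-\mathcal C_4(n\omega)\mathcal T_n,\qquad 
\mathcal{CS}_n=\frac{\mathcal T_n}{\mathcal P(n\omega)}.\tag{11}
$$

The divisors $\mathcal C_4$ and $\mathcal P$ are understood to cancel the same factors in the numerators.

*Proof.* See Appendix B, which also proves Corollary 1 and Remark 2.

**Corollary 1** ([9, Corollary 1]). Keep the hypotheses of Theorem 2, but let $r=0$ and $d=|D|\sin\omega t$ with $D\ne0$. The HOSIDFs from $d$ to $e$ vanish for even $n$, and

$$
\mathcal{PS}_1=-\frac{\mathcal P(\omega)\mathcal C_4(\omega)}{1+\mathcal L_o},\qquad 
\mathcal{PS}_n=-\mathcal S_l(n\omega)\,\mathcal{PS}_1^{[n]}\,\Gamma\,\mathcal L_n\,\mathcal C_4(n\omega)\quad(n\ge3\text{ odd}).\tag{12}
$$

**Remark 1.** The statement differs from the printed one in two places.

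1. The theorem in [9] prints $\mathcal L_o=\mathcal L_1+(\Gamma-1)\mathcal L_\rho(\omega)$, while its proof derives the expression in (9). The two agree when $\mathcal C_4(\omega)=1$. In general $\mathcal L_1$ must be multiplied by $\mathcal C_4(\omega)$, as the linear case $\gamma=1$ already shows.
2. In [9], $\Delta_c^n$ is written with the vector $\Delta_l(n\omega)$ in place of $\delta_n$. For a controller with several states, the quotient $\Delta_c^n/\Delta_c^1$ has to be read in the entry that is reset. Formula (9) makes this explicit.

**Remark 2.** The factor $\Gamma$ has the simpler form

$$
\Gamma=\frac1{1-\kappa},\qquad \kappa=-\sum_{n\ge3\text{ odd}}\operatorname{Im}(\delta_ng_n),\qquad g_n=\mathcal S_l(n\omega)\mathcal G(n\omega)b_n.\tag{13}
$$

In particular, $\Gamma$ does not depend on $\mathcal C_s$. With this definition, (10)–(12) also hold when $\Delta_c^1=0$, provided $\kappa\ne1$.

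A real trigger contains higher harmonics, which in general move its zeros. The next result accounts for this displacement. As I recall it, a correction of the reset phase also enters the analytical solution of [7], and no priority is claimed for that idea.

**Corollary 2.** Consider either input above under Assumption 2, with resets at the zeros of the actual trigger $z_s$. Suppose that the steady state has exactly two resets per period and that $\mathcal C_s\mathcal G$ is strictly proper. Suppose also that $1-\kappa$, $Z_1$ and

$$
\widetilde{\mathcal C}_s=\mathcal C_s(\omega)-\frac{\mu\,\delta_1}{1-\kappa},\qquad\text{where}\quad \mu=\sum_{n\ge3\text{ odd}}\operatorname{Im}\big(\mathcal C_s(n\omega)g_n\big),\tag{14}
$$

are nonzero. Then the even harmonics vanish, and (10)–(12) hold exactly, with $\Gamma$ from (13) and with $\theta=\angle\widetilde{\mathcal C}_s$ in (6).

*Proof.* See Appendix C.

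### 4.2. Validation on a Solvable Loop

Use the Clegg integrator with $\mathcal C_1=\mathcal C_3=\mathcal C_4=\mathcal P=1$ and $\mathcal C_2=0$. Then $\delta_ng_n=b_n/(1+jn\omega)$. The partial fraction expansion of $\tanh$ turns (13) into

$$
\frac1\Gamma=1+\sum_{n\ge3\text{ odd}}\frac{4\omega}{\pi(1+n^2\omega^2)}=\frac{2}{1+e^{-h}}-\frac{4\omega}{\pi(1+\omega^2)}.\tag{15}
$$

This loop can also be solved in the time domain. It obeys $\dot x_r=r-x_r$, with $x_r$ reset to zero on $t_0+h\mathbb Z$. Let $x_b$ be the sinusoidal solution without resets, and suppose $\xi=x_b(t_0)\ne0$. Then $x_r(t_0+\tau)=x_b(t_0+\tau)-\xi e^{-\tau}$ for $0<\tau<h$, so the jump at $t_0$ is $-\xi(1+e^{-h})$.

On the same interval $z=\dot x_b+\xi e^{-\tau}$. By (4), the first harmonic of $z$ alone would produce the jump

$$
-2\operatorname{Im}\frac{Z_1e^{j\omega t_0}}{j\omega}=-2\xi+\frac{4\omega\,\xi(1+e^{-h})}{\pi(1+\omega^2)}.
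$$

Dividing by the actual jump gives (15). This agrees with the meaning of $\Gamma$ in Appendix B: it is the ratio of the actual jump to the jump caused by the first harmonic.

### 4.3. Discussions

Once the reset instants are fixed, (5) says that $\mathcal C_r$ differs from $\mathcal C_l$ by a linear operator of rank one. This is why a single scalar equation closes the loop. The factor $1/(1-\kappa)$ is the one familiar from the Sherman–Morrison formula [13].

Uniqueness in Assumption 2 is needed only for the even harmonics. To see this, let $\chi$ be the state of any $2h$-periodic solution that satisfies Assumption 3. With $J$ fixed, the loop equations are linear and invariant under a shift by $h$. Hence $\frac12(\chi(t)-\chi(t+h))$ is an antiperiodic solution with the same input and the same odd harmonics as $\chi$. Appendix B applies to it.

The remaining part $\chi_e(t)=\frac12(\chi(t)+\chi(t+h))$ solves the unforced loop with resets on $J$. Suppose that $z_s=z_s^1$, as literally assumed in [9], so that the trigger of $\chi_e$ is zero. Suppose also that $H_\beta$ holds in its Lyapunov form [11, 12]: some positive definite quadratic form decreases strictly along nonzero unforced flows and does not increase at resets where $z_s=0$. This form is periodic along $\chi_e$, which forces $\chi_e=0$. Under these hypotheses the theorem therefore holds for every $2h$-periodic solution, without any appeal to convergence.

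## 5. Conclusion

For a controller with one reset state, the open-loop and closed-loop HOSIDFs of [9] follow from one half-period calculation and one scalar equation. In closed loop, the argument needs a unique periodic steady state with resets triggered by the first harmonic. It also shows that $\Gamma$ is independent of the shaping filter. Under the hypotheses of Corollary 2, the first-harmonic assumption can be removed by changing one phase. Deciding whether a given loop has only two resets per period is a separate question and is not addressed here.

## References

[1] J. C. Clegg. A nonlinear integrator for servomechanisms. *Trans. AIEE, Part II*, 77(1):41–42, 1958.

[2] Y. Guo, Y. Wang, L. Xie. Frequency-domain properties of reset systems with application in hard-disk-drive systems. *IEEE Trans. Control Syst. Technol.*, 17(6):1446–1453, 2009.

[3] N. Saikumar, K. Heinen, S. H. HosseinNia. Loop-shaping for reset control systems: A higher-order sinusoidal-input describing functions approach. *Control Eng. Pract.*, 111:104808, 2021.

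[4] P. W. J. M. Nuij, O. H. Bosgra, M. Steinbuch. Higher-order sinusoidal input describing functions for the analysis of non-linear systems with harmonic responses. *Mech. Syst. Signal Process.*, 20(8):1883–1904, 2006.

[5] M. B. Kaczmarek, X. Zhang, S. H. HosseinNia. Steady-state nonlinearity of open-loop reset systems. arXiv:2206.10275, 2022.

[6] A. A. Dastjerdi, A. Astolfi, N. Saikumar, N. Karbasizadeh, D. Valério, S. H. HosseinNia. Closed-loop frequency analysis of reset control systems. *IEEE Trans. Autom. Control*, 68(2):1146–1153. arXiv:2001.10487.

[7] R. N. Buitenhuis, N. Saikumar, S. H. HosseinNia. Frequency-domain modelling of reset control systems using an impulsive description. arXiv:2009.13341, 2020.

[8] X. Zhang, M. B. Kaczmarek, S. H. HosseinNia. Frequency response analysis for reset control systems: Application to predict precision of motion systems. *Control Eng. Pract.*, 152:106063, 2024.

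[9] X. Zhang, S. H. HosseinNia. Higher-order sinusoidal input describing functions for open-loop and closed-loop reset control with application to mechatronics systems. arXiv:2412.13086, 2024.

[10] Ya. Z. Tsypkin. *Relay Control Systems*. Cambridge University Press, 1984.

[11] O. Beker, C. V. Hollot, Y. Chait, H. Han. Fundamental properties of reset control systems. *Automatica*, 40(6):905–915, 2004.

[12] S. A. Hosseini, S. H. HosseinNia. Frequency domain stability and convergence analysis for general reset control systems architecture. arXiv:2502.09309, 2025.

[13] J. Sherman, W. J. Morrison. Adjustment of an inverse matrix corresponding to a change in one element of a given matrix. *Ann. Math. Statist.*, 21(1):124–127, 1950.

## Appendix A. The Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Put

$$
x_l(t)=\sum_{k\text{ odd}}\operatorname{Im}\big(\Delta_l(k\omega)Z_ke^{jk\omega t}\big).
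$$

The series converges uniformly, because $(Z_k)$ is square summable and $\Delta_l(k\omega)=O(1/k)$. Passing to the limit in the integrated differential equation shows that $x_l$ is a continuous antiperiodic solution of $\dot x=A_Rx+B_Rz$. By definition, $\mathbf e_1^\top x_l(t_0)=\sigma$.

An antiperiodic $x_r$ satisfies the flow equation in (2) exactly when, for some vector $p$,

$$
x_r(t_0+\tau)=x_l(t_0+\tau)+e^{A_R\tau}p\qquad(0<\tau<h).
$$

Then $x_r(t_0^+)=x_l(t_0)+p$, and antiperiodicity gives $x_r(t_0^-)=x_l(t_0)-\Phi p$. The reset law is therefore

$$
(I+A_\rho\Phi)p=(A_\rho-I)x_l(t_0)=\sigma(A_\rho-I)\mathbf e_1.
$$

This determines $p$ uniquely and gives $(I+\Phi)p=\sigma K\mathbf e_1$.

The signal $C_Rx_l+D_Rz$ has phasors $\mathcal C_l(n\omega)Z_n$. Since $e^{-jn\omega h}=-1$ for odd $n$, formula (4) shows that the remainder $C_R(x_r-x_l)$ has phasors

$$
\frac{2j\omega}{\pi}e^{-jn\omega t_0}C_R\int_0^he^{(A_R-jn\omega I)\tau}p\,d\tau
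=\frac{2j\omega}{\pi}e^{-jn\omega t_0}C_R(jn\omega I-A_R)^{-1}(I+\Phi)p
=\sigma b_ne^{-jn\omega t_0}.\qquad\square
$$

**Proof of Theorem 1.** The zeros of the trigger are $t_0+h\mathbb Z$, where

$$
\omega t_0=-\angle Z_1-\theta.\tag{A.1}
$$

The difference of two solutions of (2) is multiplied by $A_\rho\Phi$ from each reset to the next. By Assumption 1, the solution in Lemma 1 is thus the steady state, and its even harmonics vanish.

Let $c=\operatorname{Im}(\delta_1e^{-j\theta})$, which is the first entry of $\Delta_c(\omega)$. Since $K=K\mathbf e_1\mathbf e_1^\top$, definitions (3) and (6) and relation (A.1) give

$$
\mathcal C_\rho^n(\omega)=c\,b_ne^{jn\theta},\qquad 
\operatorname{Im}\big(\delta_1Z_1e^{j\omega t_0}\big)=c|Z_1|,\qquad 
c|Z_1|\,b_ne^{-jn\omega t_0}=\mathcal C_\rho^n(\omega)Z_1^{[n]}.\tag{A.2}
$$

Here $z$ is a sinusoid, so $\sigma=c|Z_1|$, and (5) reads $M_n=\mathcal C_l(n\omega)Z_n+\mathcal C_\rho^n(\omega)Z_1^{[n]}$ with $Z_n=0$ for $n\ge3$. This gives $\mathcal C_r^n$. Add $\mathcal C_2(n\omega)Z_n$, multiply by $\mathcal C_3(n\omega)\mathcal P(n\omega)$, and use $Z_1^{[n]}=\mathcal C_1(\omega)^{[n]}E_1^{[n]}$ to obtain $\mathcal L_n$. $\square$

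## Appendix B. The Proof of Theorem 2

Both inputs are treated together. Let $R$ and $D$ be the phasors of $r$ and $d$; one of them is positive and the other is zero.

**Step 1: Apply Lemma 1 in the Loop.** If $\chi(t)$ solves the closed loop, so does $-\chi(t+h)$. Indeed, the input changes sign over half a period, the flow and jump maps are linear, and a change of sign does not move the zeros of the trigger. By Assumption 2 the steady state is antiperiodic, so its even harmonics vanish.

By Assumption 3, $J=t_0+h\mathbb Z$ with $t_0$ as in (A.1). The identities (A.2) therefore hold, with $c=\Delta_c^1$. Lemma 1 gives

$$
V_n=(\mathcal C_l+\mathcal C_2)(n\omega)Z_n+W_n,\qquad W_n=\sigma b_ne^{-jn\omega t_0}.\tag{B.1}
$$

For $n\ge3$ the input has no $n$th harmonic, so $Z_n=-\mathcal G(n\omega)V_n$. With $g_n$ as in (13), it follows that

$$
V_n=\mathcal S_l(n\omega)W_n,\qquad Z_ne^{jn\omega t_0}=-\sigma g_n\qquad(n\ge3).\tag{B.2}
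$$

**Step 2: Solve for $\sigma$.** The function $\mathcal S_l\mathcal G$ is proper, so $\delta_ng_n=O(n^{-2})$ and the series for $\kappa$ converges absolutely. Insert (A.2) and (B.2) into the definition (5) of $\sigma$. Since $\sigma$ is real,

$$
\sigma=c|Z_1|+\kappa\sigma.\tag{B.3}
$$

Suppose $c\ne0$. Since $Z_1\neq0$, equation (B.3) forces $\kappa\ne1$. Moreover, by (9) and the first identity in (A.2),

$$
\Psi_n\Delta_c^n=-\operatorname{Im}\big(\delta_n\mathcal S_l(n\omega)\mathcal L_\rho(n\omega)e^{-jn\theta}\big)=-c\operatorname{Im}(\delta_ng_n).
$$

Hence the factor $\Gamma$ in (9) equals $1/(1-\kappa)$. If $c=0$ and $\kappa\ne1$, take this as its definition.

In both cases $\sigma=\Gamma c|Z_1|$. The last identity in (A.2) then gives $W_n=\Gamma\,\mathcal C_\rho^n(\omega)Z_1^{[n]}$, which is the open-loop reset term multiplied by $\Gamma$.

**Step 3: Read Off the HOSIDFs.** For $n=1$, evaluate all blocks at $\omega$. Equations (B.1) and (1) give

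$$
U_1=\mathcal C_3\big(\mathcal C_l+\mathcal C_2+\Gamma\mathcal C_\rho^1\big)\mathcal C_1E_1,\qquad (1+\mathcal L_o)E_1=R-\mathcal C_4\mathcal PD.
$$

The last right-hand side can vanish only if $\mathcal C_4\mathcal P=0$, in which case $\mathcal L_o=0$. Thus $1+\mathcal L_o\ne0$. Together with $Y_1=\mathcal P(U_1+D)$, these equations give (10) and $\mathcal{PS}_1$.

For odd $n\ge3$, equations (B.2) and (7) give

$$
Y_n=\mathcal P(n\omega)U_n=\mathcal P(n\omega)\mathcal C_3(n\omega)\mathcal S_l(n\omega)W_n=\mathcal S_l(n\omega)\,\Gamma\,\mathcal L_n\,E_1^{[n]},\qquad E_n=-\mathcal C_4(n\omega)Y_n.
$$

Substituting $E_1=\mathcal S_1R$ gives (11), and substituting $E_1=\mathcal{PS}_1D$ gives (12). $\square$

## Appendix C. The Proof of Corollary 2

As in Step 1, the steady state is antiperiodic. It has two resets per period, so $J=t_0+h\mathbb Z$. Now *define* $\theta$ by (A.1). Appendix B used Assumption 3 only through this relation and $Z_1\ne0$. Its conclusions therefore hold for this $\theta$; in particular, $\sigma=\Gamma|Z_1|\operatorname{Im}(\delta_1e^{-j\theta})$.

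Since $\mathcal C_s\mathcal G$ is strictly proper, $\mathcal C_s(n\omega)g_n=O(n^{-2})$. By (B.2), the Fourier series of $z_s$ converges uniformly. Evaluating it at the reset instant gives

$$
0=z_s(t_0)=|Z_1|\operatorname{Im}\big(\mathcal C_s(\omega)e^{-j\theta}\big)-\mu\sigma=|Z_1|\operatorname{Im}\big(\widetilde{\mathcal C}_se^{-j\theta}\big).
$$

Hence $\theta\equiv\angle\widetilde{\mathcal C}_s\pmod\pi$. Replacing $t_0$ by $t_0+h$ if necessary, we may take $\theta=\angle\widetilde{\mathcal C}_s$. $\square$
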